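\documentclass{article}
\usepackage{amsthm,amsmath,amssymb}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{prop}[theorem]{Proposition}
\newtheorem{appxlem}{Lemma}[section]
\newtheorem*{remark*}{Remark}

\newcommand{\R}{{\mathbb R}}
\newcommand{\E}{{\mathbb E}}
\renewcommand{\P}{{\mathbb P}}
\newcommand{\eps}{\varepsilon}
\newcommand{\cC}{{\mathcal C}}
\newcommand{\cD}{{\mathcal D}}
\newcommand{\cS}{{\mathcal S}}
\DeclareMathOperator{\trace}{trace}
\DeclareMathOperator{\sign}{sign}

\title{Convex penalties for prediction out-of-sample:\\
Exact conditional performance in sparse Gaussian regression}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\sloppy
\maketitle

\begin{abstract}
We determine the smallest worst-case out-of-sample prediction error that convex
penalized least squares can achieve in a sparse Gaussian linear model, when the
design matrix is held fixed at a typical realization. There are $n$ observations
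with unit error variance, $p$ independent standard normal regressors, and at most
$k$ non-zero coefficients, where $k\to\infty$, $p/k\to\infty$, and
$2k\log(p/k)/n\to t\in(0,\infty)$. Let $a\in(0,1)$ solve $a-1-\log a=t$. For
$t<1/e$, we find the limit of the conditional worst-case error of the LASSO with
tuning parameter $c\sqrt{2\log(p/k)/n}$, for each $c\geq0$. The smallest such
limit is $t/[a(a-t)]$, as opposed to $t/(1-t)$ when the unfavorable coefficients
may not depend on the design. No non-random, finite, convex penalty with a unique
minimum at the origin does better, even if it is tuned with the data. For
$t\geq 1/e$, the conditional worst-case error diverges for every such penalty. The
lower bounds extend to Gaussian regressors whose covariance matrix has unit
diagonal and bounded spectrum. These findings address a question raised by Huber
and Leeb (2012, arXiv:1209.0899).
\end{abstract}

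\noindent{\bf AMS subject classifications:} 62J07, 62C20, 62M20

\section{Introduction}\label{s1}

A statistician who fits a regression model has one design matrix, and wants
predictions that are good for that matrix, whatever the coefficients may be. A
guarantee that holds for each coefficient vector and most designs does not provide
this, because the exceptional designs can change with the coefficients.
\cite{hl12} showed that the distinction matters for the James--Stein estimator:
once the ratio of dimension to sample size exceeds $1/9$, most designs admit
coefficients for which that estimator predicts worse out-of-sample than maximum
likelihood. They expected similar effects for other regularized estimators and
singled out, among others, the LASSO \citep{tib96}, ridge regression, and bridge
estimators \citep{ff93}. Two questions arise. How large is the conditional
worst-case error of such an estimator? And can it be reduced by a better choice of
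penalty? We answer both for convex penalties in sparse Gaussian regression, at
those sample sizes where the prediction error is comparable to the error variance.

The model is
\begin{equation}\label{eq:model}
Y\quad=\quad X\beta+u,
\end{equation}
with an $n\times p$ matrix $X$ of rank $n<p$ and with $u\sim N(0,I_n)$. The
parameter $\beta$ lies in the set $B_k$ of vectors with at most $k$ non-zero
entries. If a new regressor vector $x_0$, independent of the data, has mean zero
and positive definite covariance matrix $\Sigma$, then predicting $x_0'\beta$ by
$x_0'\tilde\beta$ incurs the out-of-sample error
\begin{equation}\label{eq:rho}
\rho(\tilde\beta,\beta,X)\quad=\quad
\E\big[(\tilde\beta-\beta)'\Sigma(\tilde\beta-\beta)\big].
\end{equation}
Here $X$ is fixed and the mean is over $u$ only; this is the quantity $\rho_2$ of
\cite{hl12}.

By a \emph{penalty} we always mean a convex function $J:\R^p\to\R$ with
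$J(b)>J(0)$ for $b\neq0$. A \emph{$J$-estimate} with tuning parameter $\lambda>0$
is a minimizer of
$$
\frac1{2n}\|Y-Xb\|^2+\lambda J(b).
$$
For $\lambda=0$, it is a minimizer of $J(b)$ subject to $Xb=Y$. Examples are ridge
regression, bridge estimators with exponent at least one, the elastic net, and
estimators penalized by any norm. For the LASSO, $J(b)=\|b\|_1$, we write
$\hat\beta(c)$ for the estimate with
$$
\lambda=c\lambda_n,\qquad \lambda_n=\sqrt{2\log(p/k)/n},\qquad c\geq0 .
$$

Suppose that $X$ is a typical matrix of independent standard normals, that
$\Sigma=I_p$, that $k$ and $p/k$ are large, and that $2k\log(p/k)/n$ is close to
$t>0$. Let $a\in(0,1)$ solve $a-1-\log a=t$. For $t<1/e$, Theorem~\ref{t2} shows
that
\begin{equation}\label{eq:main}
\sup_{\beta\in B_k}\rho(\hat\beta(c),\beta,X)\quad\approx\quad
\frac{t}{a^2}\max\Big\{c^2,\frac{a}{a-t}\Big\}.
\end{equation}
Theorem~\ref{t3} shows that no non-random penalty, however it is tuned, improves
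on the minimum of this expression over $c$, and that for $t\geq1/e$ none keeps the
worst-case error bounded. If the unfavorable $\beta$ must be chosen without regard
to $X$, the same statements hold with $a$ and $1/e$ both replaced by $1$
(Theorems~\ref{t1} and~\ref{t3}). In this setting, therefore, the gap between the
two kinds of worst case cannot be closed by any choice of a non-random convex
penalty, and we obtain its exact size.

For a parameter that does not depend on the Gaussian design, exact errors of the
LASSO are known when $k$, $n$ and $p$ are proportional; see \cite{dmm11},
\cite{bm12} and \cite{mm21}. In that regime, \cite{cm22} give lower bounds for
general convex penalties. The sharp random-design minimax risk for
$k\log(p/k)/n\to0$ is found by \cite{guo24}, and the interpolating case $c=0$ is
studied by \cite{wdy22}. These results do not place the supremum over $\beta$
inside the probability over $X$. Fixed-design bounds such as those of \cite{brt09}
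do, but they involve restricted eigenvalues and do not give the constant in
\eqref{eq:main}. The closest work is \cite{bel18}, who derives fixed-design lower
bounds for the in-sample error of convex estimators, with sharp constants for the
LASSO when the design is nearly isometric on sparse vectors. Our designs are not
nearly isometric, since $a<1$. Like that paper, we obtain lower bounds from very
large signals. Finally, the pole of \eqref{eq:main} lies at $n=2ek\log(p/k)$. This
agrees with the sample size that \cite{dt09} showed to be sufficient for
recovering all sparse vectors by $\ell_1$-minimization in the absence of noise. We
know of no earlier evaluation of the left-hand side of \eqref{eq:main}, or of its
optimum over convex penalties, for $t>0$.

Section~\ref{s2} contains two facts that hold for a fixed design. The main results
are in Section~\ref{s3}, and Section~\ref{s4} discusses their scope. All proofs
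are in the appendices.

\section{Finite-sample results}\label{s2}

We write $\|\cdot\|$ for the Euclidean norm and for the operator norm. The first
result gives a necessary condition for a $J$-estimate to be accurate. For
$\delta>0$, set $J_\delta(\beta)=\min\{J(b):\|\Sigma^{1/2}(b-\beta)\|\leq\delta\}$.

\begin{prop}\label{p1}
Let $b\neq0$ be a $J$-estimate with tuning parameter $\lambda\geq0$. Then there is
a unit vector $v\in\R^n$ such that
\begin{equation}\label{eq:v}
Y-Xb=\|Y-Xb\|\,v\qquad\text{and}\qquad
v'X(\tilde b-b)\leq0\ \text{ whenever }J(\tilde b)\leq J(b).
\end{equation}
If $\|\Sigma^{1/2}(b-\beta)\|\leq\delta$, then each $\bar\beta$ with
$J_\delta(\bar\beta)\leq J_\delta(\beta)$ satisfies
\begin{equation}\label{eq:rival}
v'X\beta\quad\geq\quad v'X\bar\beta-2\delta\|X\Sigma^{-1/2}\|.
\end{equation}
\end{prop}

Among a finite set of sparse vectors of equal length, those for which $J_\delta$
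is at least the median have half of the set as competitors $\bar\beta$. For them,
\eqref{eq:rival} forces $v'X\beta$ to be large. This is hardest to achieve if
$X\beta$ is unusually short, and such a $\beta$ can be selected once $X$ is given.

The second result concerns the LASSO. Say that $X$ is in \emph{general position}
if any $n$ of its columns $X_j$ are linearly independent and no $\theta\in\R^n$
satisfies $|X_j'\theta|=1$ for $n+1$ indices $j$. A Gaussian design has this
property almost surely. Fix a set $S$ of $k$ indices that contains the support of
$\beta$, and let $h=\hat\beta(c)-\beta$. For $x>0$, define $g(x)\in\R^p$ by
\begin{equation}\label{eq:g}
g_j(x)=h_j\quad(j\in S),\qquad
g_j(x)=\sign(h_j)\max\{|h_j|-x,0\}\quad(j\notin S).
\end{equation}
Let $\nu(x)$ be the number of indices $j$ for which $\hat\beta_j(c)\neq0$ and for
which, in addition, $j\in S$ or $|h_j|>x$.

\begin{prop}\label{p2}
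If $X$ is in general position and $c\geq0$, then $\hat\beta(c)$ is unique, and for
each $x>0$ we have $\E[u'Xg(x)]=\E[\nu(x)]$ and
\begin{equation}\label{eq:stein}
\E\big[(u'Xg(x)-\nu(x))^2\big]\quad=\quad\E\|Xg(x)\|^2+\E[\nu(x)].
\end{equation}
\end{prop}

Without thresholding, these are the degrees-of-freedom formula of \cite{zht07} and
its second-order version from \cite{bz21}. Thresholding matters for small $c$. The
LASSO may then select $n$ variables and fit the noise exactly, but
\eqref{eq:stein} shows that the large part $g(x)$ of its error still produces a
fit that is nearly orthogonal to $u$, as long as $\nu(x)$ is small compared to
$n$.

\section{Asymptotic approximations}\label{s3}

To describe typical designs, we now let the rows of $X$ be i.i.d.\ $N(0,\Sigma)$
and independent of $u$. The mean in \eqref{eq:rho} remains conditional on $X$, so
that $\rho(\tilde\beta,\beta,X)$ is a random variable. Throughout this section and
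Appendix~\ref{aB}, the quantities $k$, $p$ and $\Sigma$ depend on $n$, and
\begin{equation}\label{eq:regime}
k\to\infty,\qquad \frac pk\to\infty,\qquad
t_n=\frac{2k\log(p/k)}{n}\ \to\ t\in(0,\infty)
\end{equation}
as $n\to\infty$. No rate is imposed on the first two limits. Set
$\psi(x)=x-1-\log x$, and for $\omega\geq0$ let $a(\omega)$ be the solution of
$\psi(a)=\omega$ in $(0,1]$. Note that $a(t)>t$ if and only if $t<1/e$.

We begin with parameters that do not depend on the design. The first theorem
serves as a benchmark. At the best $c$, it is the counterpart under
\eqref{eq:regime} of the noise-sensitivity formula of \cite{dmm11}.

\begin{theorem}\label{t1}
Assume \eqref{eq:regime} with $t<1$, let $\Sigma=I_p$, and let $c_n\geq0$ be
non-random with $c_n\to c<\infty$. Set
$$
r(c,t)\quad=\quad t\,\max\Big\{c^2,\frac1{1-t}\Big\}.
$$
Then $\sup_{\beta\in B_k}\P(\rho(\hat\beta(c_n),\beta,X)>r(c,t)+\eta)\to0$ for
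each $\eta>0$. Moreover, $\rho(\hat\beta(c_n),\beta,X)\to r(c,t)$ in probability
along some non-random sequence of parameters $\beta\in B_k$.
\end{theorem}

\begin{theorem}\label{t2}
Assume \eqref{eq:regime} with $t<1/e$, let $\Sigma=I_p$, and let $c_n\geq0$ be
non-random with $c_n\to c<\infty$. Then
$\sup_{\beta\in B_k}\rho(\hat\beta(c_n),\beta,X)\to R(c,t)$ in probability, where
$$
R(c,t)\quad=\quad\frac{t}{a(t)^2}\,\max\Big\{c^2,\frac{a(t)}{a(t)-t}\Big\}.
$$
\end{theorem}

\begin{remark*}\normalfont
The number $a(t)$ is the limit of the smallest value of $b'(X'X/n)b$ over unit
vectors $b\in B_k$. It takes the place that the lower edge of the
Marchenko--Pastur law has in \cite{hl12}. That sparsity $k$ alone should matter is
not obvious, because the error of the LASSO can have as many as $n$ non-zero
entries outside $S$. Each falsely selected variable enlarges the set of directions
in which the error may lie. But such a variable must also have an unusually large
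correlation with the residual, and the proof shows that the two effects cancel on
the exponential scale.
\end{remark*}

The minima over $c$ of the two limits are
$$
r_*(t)=\frac{t}{1-t}\qquad\text{and}\qquad R_*(t)=\frac{t}{a(t)\,(a(t)-t)}.
$$
We set $r_*(t)=\infty$ for $t\geq1$ and $R_*(t)=\infty$ for $t\geq1/e$. These
values turn out to be lower bounds for all penalties.

\begin{theorem}\label{t3}
Assume \eqref{eq:regime}. Suppose that $\Sigma$ has unit diagonal and that its
largest eigenvalue is bounded in $n$. For each $n$, let $J$ be a non-random
penalty, which may depend on $n$, $p$, $k$ and $\Sigma$. Let $\tilde\beta$ be an
estimator whose value is always a $J$-estimate, with a tuning parameter
$\lambda\geq0$ that may depend on $X$ and $Y$. Then
\begin{equation}\label{t3.1}
\P\Big(\sup_{\beta\in B_k}\rho(\tilde\beta,\beta,X)>x\Big)\ \to\ 1
\qquad\text{for each }x<R_*(t),
\end{equation}
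and
\begin{equation}\label{t3.2}
\sup_{\beta\in B_k}\P\Big(\rho(\tilde\beta,\beta,X)>x\Big)\ \to\ 1
\qquad\text{for each }x<r_*(t).
\end{equation}
\end{theorem}

\begin{remark*}\normalfont
No symmetry, separability or smoothness of $J$ is needed. The proof treats all
$\lambda\geq0$ simultaneously, so the bounds also hold if $\lambda$ is chosen by
an oracle that knows $\beta$. The divergence for $t\geq1/e$ is not caused by a
lack of information. If $\Sigma=I_p$ and $b$ is the least-squares fit over $B_k$,
then $\|X(b-\beta)\|\leq2\|u\|$, and property (P3) of Lemma~\ref{l3} bounds the
conditional worst-case error of $b$ by $4/a(2t)+o_P(1)$, for every $t$.
\end{remark*}

For $\Sigma=I_p$ and $t<1/e$, Theorems~\ref{t2} and~\ref{t3} together say that
$\hat\beta(c)$ is asymptotically minimax among the estimators of
Theorem~\ref{t3}, conditional on the design, exactly when
$c^2\leq a(t)/(a(t)-t)$. This range contains $c=1$. It also contains the
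interpolator $c=0$, which needs no knowledge of $k$. Some rounded values follow.

\begin{center}
\begin{tabular}{c|ccccc}
$t$ & $0.05$ & $0.1$ & $0.2$ & $0.3$ & $1/e$\\ \hline
$a(t)$ & $0.716$ & $0.617$ & $0.493$ & $0.411$ & $0.368$\\
$r_*(t)$ & $0.053$ & $0.111$ & $0.250$ & $0.429$ & $0.582$\\
$R_*(t)$ & $0.105$ & $0.314$ & $1.38$ & $6.57$ & $\infty$
\end{tabular}
\end{center}

Conditioning thus doubles the best attainable worst-case error already at
$n=40k\log(p/k)$. For $1/e\leq t<1$, the two views disagree completely. Each fixed
$\beta\in B_k$ is then predicted with bounded error by the LASSO for most designs.
Yet for every non-random penalty, most designs admit some $\beta\in B_k$ at which
the error exceeds any prescribed bound.

\section{Discussion}\label{s4}

For independent Gaussian regressors and under \eqref{eq:regime}, we have found the
best conditional worst-case error of convex penalized least squares, and we have
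shown that the LASSO attains it whenever it is finite. This error exceeds its
counterpart $r_*(t)$ for every $t\in(0,1)$. The expectation of \cite{hl12} is
therefore correct here for all non-random convex penalties at once. As in their
analysis, the unfavorable parameter is determined by the design: it is a large
signal in a direction that the sample underrepresents.

Our statements are first-order limits. They ignore terms of order $1/\log(p/k)$,
which are known to occur for $c=0$ \citep{wdy22}, so the flat part of $R(c,t)$
should not be read as advice to interpolate in samples of moderate size. For
correlated regressors we have only the lower bounds. Penalties whose shape depends
on the data, non-convex penalties, and the Dantzig selector are not covered.
Because $a(t)$ comes from a large-deviation rate, the limits may also change with
the distribution of the regressors.

\begin{appendix}

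\section{Technical details for Section~\ref{s2}}\label{aA}

\begin{proof}[\bf Proof of Proposition~\ref{p1}]
There is a vector $\theta$ such that $X'\theta$ is a subgradient of $J$ at $b$.
For $\lambda>0$, take $\theta=(Y-Xb)/(n\lambda)$. For $\lambda=0$, take a Lagrange
multiplier, and note that $Y-Xb=0$. Since $b$ does not minimize $J$, we have
$\theta\neq0$, and $v=\theta/\|\theta\|$ satisfies \eqref{eq:v}.

For the second claim, let $\tilde b$ attain the minimum in $J_\delta(\bar\beta)$.
Then $J(\tilde b)\leq J_\delta(\beta)\leq J(b)$. By \eqref{eq:v},
$v'X(\bar\beta-\beta)\leq v'X(\bar\beta-\tilde b)+v'X(b-\beta)
\leq2\delta\|X\Sigma^{-1/2}\|$.
\end{proof}

From now on, we write $A=X/\sqrt n$, $\eps=u/\sqrt n$ and $y=Y/\sqrt n$. For each
$c\geq0$, a vector $b$ is a LASSO solution if and only if there is a
$\theta\in\R^n$ with
\begin{equation}\label{eq:kkt}
y-Ab=c\,\theta,\qquad \|A'\theta\|_\infty\leq\lambda_n,\qquad
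A_j'\theta=\lambda_n\sign(b_j)\ \text{ if }b_j\neq0 .
\end{equation}
For $c=0$ this is linear programming duality. All solutions have the same fit
$Ab$, and one $\theta$ serves for all of them.

\begin{proof}[\bf Proof of Proposition~\ref{p2}]
By general position, the columns with $|A_j'\theta|=\lambda_n$ are linearly
independent. Hence the solution $b$ is unique \citep[cf.][]{tib13}. If $b$ has
support $E$, then \eqref{eq:kkt} gives
$b_E=(A_E'A_E)^{-1}(A_E'y-c\lambda_n\sign(b_E))$. So $b$, as a function of $y$, is
a selection from finitely many affine maps. Its graph is closed, because $\theta$
ranges over a compact set and \eqref{eq:kkt} is preserved under limits. It follows
that $b$ is continuous and piecewise affine, and hence Lipschitz. The same is true
of $f(u)=Xg(x)$.

Fix $E$, the signs of $b_E$, and the set of indices counted by $\nu(x)$. At almost
every $u$ for which these occur, the Jacobian of $f$ is
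$\nabla f=X_E\Delta(X_E'X_E)^{-1}X_E'$, where $\Delta$ is diagonal with ones at
the counted indices and zeros elsewhere. This matrix is idempotent with trace
$\nu(x)$. For Lipschitz $f$ and $u\sim N(0,I_n)$, Stein's lemma gives
$\E[u'f]=\E[\trace\nabla f]$, and the second-order Stein formula of \cite{bz21}
states that
$$
\E[(u'f-\trace\nabla f)^2]\quad=\quad\E\|f\|^2+\E[\trace((\nabla f)^2)].
$$
Both claims follow.
\end{proof}

\section{Technical details for Section~\ref{s3}}\label{aB}

Lemmas~\ref{l1} and~\ref{l2} yield the lower bounds, and Lemmas~\ref{l3}
and~\ref{l4} yield the upper bounds. In all four we take $\Sigma=I_p$, so that the
entries of $A$ and $\eps$ are i.i.d.\ $N(0,1/n)$. Write $L=\log(p/k)$. By
\eqref{eq:regime}, we have $k=o(n)$, $\log p=o(n)$ and $t_n=k\lambda_n^2$.

We use three standard facts. First, an $\ell$-Lipschitz function of a standard
Gaussian vector deviates from its mean by more than $x$ with probability at most
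$2e^{-x^2/(2\ell^2)}$. Second, $\P(\chi^2_n/n\leq x)$ for $x<1$, and
$\P(\chi^2_n/n\geq x)$ for $x>1$, are at most $e^{-n\psi(x)/2}$; for fixed $x$,
this is sharp up to a factor $e^{o(n)}$. Third, if $H\subset\R^p$ is compact and
lies in the centered ball of radius $\ell$, then the min-max inequality of
\cite{gor85} gives
\begin{equation}\label{eq:gordon}
\E\min_{\|v\|=1}\max_{f\in H}v'Af\ \geq\
n^{-1/2}\,\E\max_{f\in H}Z'f-\ell\,(1+n^{-1/2}),\qquad Z\sim N(0,I_p).
\end{equation}

Choose $k$ disjoint blocks of $m$ coordinates each, where $\log m/L\to1$. Let
$\cC\subset B_k$ consist of the $m^k$ unit vectors that have one entry $k^{-1/2}$
in each block and zeros elsewhere. The equation $\psi(a)=t$ behind the next lemma
also governs restricted isometry constants for fixed $k$; see \cite{djpy26}.

\begin{appxlem}\label{l1}
Let $\cD\subset\cC$ be non-random with $|\cD|\geq|\cC|/2$. Then
$$
\text{\rm(a)}\ \ \min_{s\in\cD}\|As\|^2=a(t)+o_P(1),\qquad
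\text{\rm(b)}\ \ \min_{\|v\|=1}\max_{s\in\cD}v'As\geq\sqrt t-o_P(1).
$$
\end{appxlem}

\begin{proof}
(a) Since $m^k=e^{nt/2+o(n)}$, the union bound shows that the minimum is at least
$a(t)-o_P(1)$. For the converse, fix $\bar a\in(a(t),1)$, so that
$\psi(\bar a)<t$, and let $W$ count the $s\in\cD$ with $\|As\|^2\leq\bar a$. Then
$\E W=m^ke^{-n\psi(\bar a)/2+o(n)}$.

If $s'\tilde s=q\in[0,1]$, then $n(\|As\|^2+\|A\tilde s\|^2)$ is a sum of two
independent $\chi^2_n$ variables with weights $1+q$ and $1-q$. Put
$\gamma=1/\bar a-1$, $x=(1-q)/(1+q)$, and
$G(x)=\log(1+\gamma x)-\gamma\bar ax$, so that $G(1)=\psi(\bar a)$. Chernoff's
bound with parameter $\gamma/(2+2q)$ gives
$$
\P(\|As\|^2+\|A\tilde s\|^2\leq2\bar a)\ \leq\ e^{-n[G(1)+G(x)]/2}.
$$
The derivative of $G$ is $1-x$ times the decreasing function
$\gamma^2/[(1+\gamma)(1+\gamma x)]$. Therefore
$G(x)/G(1)\geq1-(1-x)^2=1-4q^2/(1+q)^2\geq1-q$. For given $s$, at most
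$\binom kim^{k-i}$ vectors $\tilde s$ have $q=i/k$. So, for large $n$,
$$
\E W^2\ \leq\ m^{2k}e^{-n\psi(\bar a)}\sum_{i=0}^k\binom ki
\Big(\frac{e^{n\psi(\bar a)/(2k)}}{m}\Big)^i\ \leq\ 2^km^{2k}e^{-n\psi(\bar a)},
$$
and $\P(W>0)\geq(\E W)^2/\E W^2\geq e^{-o(n)}$. Now $\min_{s\in\cD}\|As\|$ is
$n^{-1/2}$-Lipschitz in $X$. By concentration, its mean is at most
$\sqrt{\bar a}+o(1)$, and it differs from its mean by $o_P(1)$. Let
$\bar a\downarrow a(t)$.

(b) Fix an integer $j$, and let $H$ be the set of those $f$ in the convex hull of
$\cD$ with $\|f\|^2\leq4/j$. For $Z\sim N(0,I_p)$, let $\cC(Z)$ consist of the
$j^k$ elements of $\cC$ that use, in each block, one of the $j$ largest
coordinates of $Z$. By symmetry, the fraction of $\cC(Z)$ that lies in $\cD$ has
mean at least $1/2$. It is thus at least $1/4$ with probability at least $1/3$. In
that event, the barycenter $f$ of $\cC(Z)\cap\cD$ satisfies
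$\|f\|_\infty\leq4/(j\sqrt k)$ and $\|f\|_1=\sqrt k$, so that $f\in H$.

The $j$-th largest of $m$ independent standard normals, divided by
$\sqrt{2\log m}$, converges to one in mean. Hence
$\min_{s\in\cC(Z)}Z's=(1+o_P(1))\sqrt{nt}$. It follows that
$\max_{f\in H}Z'f\geq(1-o(1))\sqrt{nt}$ with probability at least $1/4$, and by
concentration the mean obeys a bound of the same form. By \eqref{eq:gordon} and
concentration, the quantity in (b) is at least $\sqrt t-2/\sqrt j-o_P(1)$. Let
$j\to\infty$.
\end{proof}

Part (b) will show that $v'As$ is large for the vector $v$ of
Proposition~\ref{p1}. The next lemma shows that it cannot be large if the estimate
is accurate.

\begin{appxlem}\label{l2}
For $\delta>0$ and $\eta\in(0,1)$, there are $\gamma>0$ and $n_0$ such that the
following holds for all $n\geq n_0$ and all non-random penalties $J$, parameters
$\beta$, and unit vectors $s$. Condition on $As$, and suppose that
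$\alpha=\|As\|^2\leq4$. Then, outside an event of conditional probability at most
$e^{-\gamma n}$,
\begin{equation}\label{l2.1}
\max_{|x|\leq\delta}\|\eps+xAs\|\ \leq\ \sqrt{1+\alpha\delta^2}+\eta,
\end{equation}
and every $b$ with $\|b-\beta\|\leq\delta$ and every unit vector $v$ that together
satisfy \eqref{eq:v} obey
\begin{equation}\label{l2.2}
v'As\ \leq\ \frac{\alpha\delta}{\sqrt{1+\alpha\delta^2}}+\eta .
\end{equation}
\end{appxlem}

\begin{proof}
Set $\iota=\eta/18$, $w_x=\eps+xAs$, and $G(x)=\sqrt{1+\alpha x^2}$. Both
$\|\eps\|$ and $\eps'As$ concentrate. So, outside an event of exponentially small
probability, $|\,\|w_x\|-G(x)|\leq\iota^2$ for all $|x|\leq\delta+2$. This gives
\eqref{l2.1}. Condition also on such an $\eps$. The restriction of $A$ to the
orthogonal complement of $s$ is independent of $(As,\eps)$, and means in this
proof are taken with respect to it.

For $x\in\iota^2\mathbb Z$ with $|x|\leq\delta+\iota^2$, and for $\ell\in\R$, put
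$$
H_{x,\ell}=\{h-(s'h)s:\ \|h\|\leq\delta,\ |s'h+x|\leq\iota^2,\ J(\beta+h)\leq\ell\}.
$$
Whenever this set is non-empty, define
$$
F_{x,\ell}(w)=\max_{\|v\|=1}\ \min_{f\in H_{x,\ell}}v'(w-Af).
$$
This function is $1$-Lipschitz in $w$, is $\delta n^{-1/2}$-Lipschitz in $X$, and
is non-increasing in $\ell$. By rotational invariance, its mean depends on $w$
only through $\|w\|$. Consequently,
\begin{equation}\label{l2.3}
|\E F_{x,\ell}(w_{x+\iota})-\E F_{x,\ell}(w_x)|\ \leq\
\big|\,\|w_{x+\iota}\|-\|w_x\|\,\big|\ \leq\ |G(x+\iota)-G(x)|+2\iota^2 .
\end{equation}

We next show concentration uniformly in $\ell$. Fix $x$ and
$w\in\{w_x,w_{x+\iota}\}$. The mean of $F_{x,\ell}(w)$ is monotone in $\ell$ and
is $O(\sqrt p)$ in absolute value. The range of $\ell$ therefore splits into
$O(\sqrt p)$ intervals on each of which the mean varies by at most $\iota^2$. The
supremum and the infimum of $F_{x,\ell}(w)$ over such an interval are monotone
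limits. They are thus $\delta n^{-1/2}$-Lipschitz in $X$, and their means differ
by at most $\iota^2$. Apply concentration to each of them, and recall that
$\log p=o(n)$. Outside an event of exponentially small probability, we obtain
\begin{equation}\label{l2.4}
|F_{x,\ell}(w)-\E F_{x,\ell}(w)|\leq2\iota^2
\qquad\text{for all $x$, all $\ell$, and }w\in\{w_x,w_{x+\iota}\}.
\end{equation}
All constants so far depend only on $\delta$ and $\eta$.

Now take $b=\beta+h$ and $v$ as in the lemma. Choose $x$ with
$|s'h+x|\leq\iota^2$, and let $\ell=J(b)$. If $f\in H_{x,\ell}$ arises from
$\tilde h$, then $w_x-Af$ is within $2\iota^2$ of $\eps-A\tilde h$. Taking
$\tilde h=h$ gives $F_{x,\ell}(w_x)\leq\|\eps-Ah\|+2\iota^2$. For general
$\tilde h$, \eqref{eq:v} gives $v'(\eps-A\tilde h)\geq v'(\eps-Ah)=\|\eps-Ah\|$,
and so
$$
F_{x,\ell}(w_{x+\iota})\ \geq\ \|\eps-Ah\|+\iota\,v'As-2\iota^2 .
$$
Together with \eqref{l2.3} and \eqref{l2.4}, these two bounds yield
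$\iota\,v'As\leq|G(x+\iota)-G(x)|+10\iota^2$. The function $G$ is even, and its
second derivative lies in $[0,4]$. Its slope on $[x,x+\iota]$ is hence at most
$\alpha\delta/\sqrt{1+\alpha\delta^2}+8\iota$ in absolute value. This proves
\eqref{l2.2}.
\end{proof}

For the upper bounds, let $\cS$ be a non-random, non-empty family of $k$-element
subsets of $\{1,\dots,p\}$ with $(2/n)\log|\cS|\leq\omega+o(1)$. We need two
cases: a single set, with $\omega=0$, and all sets, with $\omega=t$. Let
$\bar A=[\eps,A]$, with columns indexed by $0,\dots,p$, and let
$\phi(\tau)=\sqrt{(1+\tau)\log(2+\tau)}$. For vectors $q_1,\dots,q_j$ with Gram
matrix $\Gamma$, set
\begin{equation}\label{eq:Psi}
\Psi(q_1,\dots,q_j)=\trace\Gamma-\log\det\Gamma-j
=\sum_{i=1}^j\Big[\|\Pi_iq_i\|^2+\psi(\|q_i-\Pi_iq_i\|^2)\Big],
\end{equation}
where $\Pi_i$ projects onto the span of $q_1,\dots,q_{i-1}$. The second expression
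follows from Gram--Schmidt orthogonalization, and all its terms are non-negative.

\begin{appxlem}\label{l3}
There are a constant $C_0$ and sequences $\eta_n\to0$ and $K_n\to\infty$ such that
the following properties hold with probability tending to one.
\begin{itemize}
\item[\rm(P1)] $|\,\|\eps\|-1|\leq\eta_n$, and
$\|A'v\|_\infty\geq(1-\eta_n)\lambda_n\|v\|$ for all $v\in\R^n$.
\item[\rm(P2)] If $z\in\{-1,0,1\}^p$ has $\tau k$ non-zero entries, then
$\|Az\|^2/k\leq(t_n+\eta_n)\tau^2+C_0\phi(\tau)^2$.
\item[\rm(P3)] If $S\in\cS$, if $T\subset\{1,\dots,p\}$ has $\tau k\leq K_nk$
elements, and if $f_1,\dots,f_j$, $j\leq3$, are orthonormal and supported on
$\{0\}\cup S\cup T$, then
$\Psi(\bar Af_1,\dots,\bar Af_j)\leq\omega+t_n\tau+\eta_n$.
\end{itemize}
\end{appxlem}

\begin{proof}
Property (P1) follows from the law of large numbers and Lemma~\ref{l1}(b), since
$v'As\leq\sqrt k\|A'v\|_\infty$ for $s\in\cC$.

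For (P2), let $i=\tau k\geq k$. There are at most $(2ep/i)^i\leq e^{i(L+2)}$ sign
vectors with $i$ non-zero entries. Outside an event of probability at most
$\sum_{i\geq k}e^{-i}$, each ratio $x=\|Az\|^2/i$ therefore satisfies $x\leq1$ or
$\psi(x)\leq\ell$, where $\ell=t_n(1+3/L)\tau$. In both cases
$x\leq\ell+1+\log(2\ell+2)$, which gives (P2) for $\tau\geq1$. A sign vector with
$\tau<1$ is the average of two sign vectors with $\tau=1$.

For (P3), it is enough to treat a fixed $K$ in place of $K_n$ and a fixed
$\eta\in(0,1)$ in place of $\eta_n$. For fixed $f_1,\dots,f_j$, the squared norms
in \eqref{eq:Psi} are independent and distributed as $\chi^2_{i-1}/n$ and
$\chi^2_{n-i+1}/n$. The Gamma integral and Stirling's formula show that
$\E e^{\vartheta n\Psi/2}$ is bounded in $n$ for each $\vartheta\in(0,1)$. Thus
$\P(\Psi\geq x)\leq e^{-nx/2+o(n)}$, uniformly for bounded $x$. The number of
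pairs $(S,T)$ with $|T|=\tau k$ is at most
$|\cS|e^{\tau kL+k}\leq e^{n(\omega+t_n\tau)/2+o(n)}$. For each pair, the
orthonormal systems have a net of any fixed mesh with $e^{O(k)}=e^{o(n)}$
elements. By the union bound, with probability tending to one,
$\Psi\leq\omega+t_n\tau+\eta/2$ at all net points.

On this event, the case $j=1$ bounds the operator norm of $\bar A$, restricted to
any $\{0\}\cup S\cup T$, by a constant that does not depend on the mesh (if the
mesh is at most $1/2$). The Gram matrix of any system is hence within a constant
times the mesh of the Gram matrix of a net point. The latter matrices lie in a
fixed compact set of positive definite matrices, near which
$\trace\Gamma-\log\det\Gamma$ is uniformly continuous. A sufficiently fine mesh
now gives (P3).
\end{proof}

We note two consequences; $C$ denotes constants that do not depend on $n$. By
(P3), $\|Af\|\leq C\|f\|$ for $f\in B_k$. Cutting an arbitrary $f\in\R^p$ into
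groups of $k$ entries of decreasing magnitude, we get
\begin{equation}\label{eq:shell}
\|Af\|\ \leq\ C\big(\|f\|+\|f\|_1/\sqrt k\big).
\end{equation}
Next, let $b=\beta+h$ and $\theta$ satisfy \eqref{eq:kkt} for some $y$, with
$\beta$ supported on $S$. Then $\|\theta\|\leq1/(1-\eta_n)$ by (P1). Moreover,
$\lambda_n(\|h_{S^c}\|_1-\|h_S\|_1)\leq\theta'Ah\leq\theta'(y-A\beta)$, and so
\begin{equation}\label{eq:cone}
\|h\|_1/\sqrt k\ \leq\ C\big(\|h\|+\|y-A\beta\|\big).
\end{equation}

The last lemma is deterministic, and it applies along any subsequence.

\begin{appxlem}\label{l4}
Suppose that $a=a(\omega)>t$. For each $n$, let $(A,\eps)$ satisfy
{\rm(P1)--(P3)}, let $\beta$ be supported on some $S\in\cS$, and let
$\xi\in\R^n$. Let $\beta+h$ be a LASSO solution for the data $y=A\beta+\eps+\xi$,
with tuning constant $c_n\to c<\infty$.
\begin{itemize}
\item[\rm(i)] The ratio $\|h\|/(1+\|\xi\|)$ is bounded in $n$.
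\item[\rm(ii)] If $\xi=0$, and if $\eps'Ag(4^{-i}/\sqrt k)\to0$ for each integer
$i\geq1$, with $g(\cdot)$ as in \eqref{eq:g}, then
$\limsup\|h\|^2\leq(t/a^2)\max\{c^2,a/(a-t)\}$.
\end{itemize}
\end{appxlem}

\begin{proof}
We prove both parts together, and we pass to subsequences freely. For (i), assume
that the ratio tends to infinity, and set $N=\|h\|$. For (ii), set $N=1$; here
$\|h\|$ is bounded by (i), and we may assume that it is bounded away from zero. In
both cases $\|h\|$ is of exact order $N$, and $\|\xi\|=o(N)$. It suffices to show
that
\begin{equation}\label{l4.0}
\|h\|\ \leq\ \frac{\sqrt t}{a}\max\Big\{c,\sqrt{\frac a{a-t}}\Big\}+o(N),
\end{equation}
because this is a contradiction in the first case and the claim in the second.

Take $\theta$ from \eqref{eq:kkt}, and put $v=\theta/\|\theta\|$. (If $\theta=0$,
then $h$ vanishes outside $S$, and $v$ can be any unit vector.) Let $P=I_n-vv'$.

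\medskip\noindent\emph{Step 1: The small entries of $h$ move the fit almost only
along $v$.}
For $x>0$, let $z(x)$ agree with $\sign(h)$ on
$T(x)=\{j\notin S:|h_j|>xN/\sqrt k\}$ and vanish elsewhere. Set
$\tau(x)=|T(x)|/k$. By \eqref{eq:cone}, $\int_0^\infty\tau(x)\,dx\leq C$. By
\eqref{eq:kkt},
\begin{equation}\label{l4.1}
\|\theta\|\;v'Az(x)/\sqrt k\ =\ \sqrt{t_n}\,\tau(x).
\end{equation}
Since $\|\theta\|\leq1/(1-\eta_n)$, the component along $v$ accounts for the
leading term in (P2), and we are left with
\begin{equation}\label{l4.2}
\|PAz(x)\|/\sqrt k\ \leq\ C\phi(\tau(x))+C\sqrt{\eta_n}\,\tau(x).
\end{equation}

We now choose a threshold. For $i\geq1$, let $x_i=4^{-i}$ and
$m_i=x_i(1+\tau(x_i))$. As $\tau(\cdot)$ is non-increasing, $\sum_im_i\leq C$.
Hence $\phi(\tau(x_i))\leq C2^i\sqrt{im_i}$, and
$$
\phi(\tau(x_i))\int_0^{x_i}\phi(\tau(x))\,dx
\ \leq\ C\sqrt{im_i}\sum_{j>i}2^{i-j}\sqrt{jm_j}\ \leq\ CU_i,
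\qquad U_i=\sum_{j\geq i}2^{i-j}jm_j .
$$
From $j/i\leq1+j-i$, we get $\sum_iU_i/i\leq4\sum_jm_j\leq C$. So, for each
integer $I\geq2$, some $i\in[I,I^2]$ has $U_i\leq C/\log I$. Let $I\to\infty$ so
slowly that
$$
4^{I^2}\big(\sqrt{\eta_n}+1/K_n+\|\xi\|/N\big)\ \to\ 0
$$
and, in case (ii), that $\max_{i\leq I^2}|\eps'Ag(x_i/\sqrt k)|\to0$. For the
corresponding $i$, write
$$
g=g(x_iN/\sqrt k),\quad d=h-g,\quad T=T(x_i),\quad \tau=\tau(x_i),\quad
\phi=\phi(\tau).
$$
Then $g$ is supported on $S\cup T$. We have
$\sqrt{\log2}\leq\phi\leq1+\tau\leq C4^{I^2}$, and thus $\tau\leq K_n$ eventually.
Also, $\|d\|^2\leq\|d\|_\infty\|d\|_1\leq Cx_iN^2=o(N^2)$, so that
$\|g\|=\|h\|+o(N)$.

Since $d=(N/\sqrt k)\int_0^{x_i}z(x)\,dx$, relations \eqref{l4.1} and \eqref{l4.2}
give $v'Ad\geq0$ and $\phi\|PAd\|=o(N)$. Put $w=\eps-Ag=c_n\theta+Ad-\xi$. We
conclude that
\begin{equation}\label{l4.3}
w=\kappa v+\zeta,\qquad\text{where }\kappa\geq0\text{ and }\phi\|\zeta\|=o(N).
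\end{equation}
By \eqref{eq:shell} and \eqref{eq:cone}, both $\|Ag\|$ and $\|w\|$ are $O(N)$.

\medskip\noindent\emph{Step 2: $\|Ag\|^2\geq(a-o(1))\|g\|^2$.}
If $\tau\to0$, this is (P3) for the single vector $\hat g=g/\|g\|$. Assume
therefore that $\tau$ is bounded away from zero. Let $\hat z=z(x_i)/\|z(x_i)\|$
and $\sigma=v'A\hat z>0$. Then $\hat z'g\geq0$. From \eqref{l4.1}, \eqref{l4.2}
and (P2), we obtain
\begin{equation}\label{l4.4}
\sigma^2\geq t_n\tau-o(1),\qquad\sigma\leq C\sqrt\tau\leq C\phi,\qquad
\sigma\|PA\hat z\|\leq C\phi .
\end{equation}
We regard $\hat z$ and $\hat g$ as vectors in $\R^{p+1}$ with $0$-th entry zero.

We first show that $\|w\|/N$ is bounded away from zero. Suppose that it tends to
zero. The unit vector $f_1=(1,-g')'/\sqrt{1+\|g\|^2}$ is then mapped to
$q_1=\bar Af_1=\kappa_1v+\zeta_1$, where $0\leq\kappa_1\to0$ and
$\phi\|\zeta_1\|\to0$. Write $\hat z=\alpha f_1+\sqrt{1-\alpha^2}f_2$, with a unit
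vector $f_2$ orthogonal to $f_1$, and let $q_2=\bar Af_2$. Because $\alpha\leq0$,
we have $v'q_2\geq\sigma-\|\zeta_1\|$, and hence $(v'q_2)^2\geq t_n\tau-o(1)$. By
(P3), $\|q_2\|\leq C\phi$. The area of the parallelogram spanned by $q_1$ and
$q_2$ is thus at most $\kappa_1\|Pq_2\|+\|\zeta_1\|\|q_2\|=o(1)(1+\|Pq_2\|)$.
Therefore
$$
\Psi(q_1,q_2)-t_n\tau\ \geq\ \|Pq_2\|^2-2-o(1)-2\log\big[o(1)(1+\|Pq_2\|)\big]
\ \to\ \infty,
$$
which contradicts (P3).

It now follows from \eqref{l4.3} that $\hat w=w/\|w\|$ satisfies
$\phi\|\hat w-v\|\to0$. We have
$\hat w'A\hat z\geq\sigma-\sigma\|\hat w-v\|^2/2-\|PA\hat z\|\,\|\hat w-v\|$. In
view of \eqref{l4.4}, this implies, for large $n$, that
\begin{equation}\label{l4.5}
\hat w'A\hat z>0\qquad\text{and}\qquad(\hat w'A\hat z)^2\geq t_n\tau-o(1).
\end{equation}

Next, write $\hat z=\alpha_1\hat g+\alpha_2f$, where $\alpha_1\geq0$,
$\alpha_1^2+\alpha_2^2=1$, and $f$ is a unit vector that is supported on $S\cup T$
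and orthogonal to $\hat g$. Let $\hat\eps=\eps/\|\eps\|$. The function
$x\mapsto\|\eps-xA\hat g\|$ is convex, and comparing its slopes at $0$ and at
$\|g\|$ gives $\hat w'A\hat g\leq\hat\eps'A\hat g$. Hence
$\hat w'A\hat z\leq\alpha_1\hat\eps'A\hat g+\alpha_2\hat w'Af$. By \eqref{l4.5}
and the Cauchy--Schwarz inequality,
$$
(\hat\eps'A\hat g)^2+(\hat w'Af)^2\ \geq\ t_n\tau-o(1).
$$
On the other hand, $\hat w$ lies in the span of $\eps$ and $A\hat g$. So
\eqref{eq:Psi} and (P3) give
$$
\psi\big(\|A\hat g\|^2-(\hat\eps'A\hat g)^2\big)+(\hat\eps'A\hat g)^2+(\hat w'Af)^2
\ \leq\ \Psi(\eps,A\hat g,Af)\ \leq\ \omega+t_n\tau+\eta_n .
$$
The terms $t_n\tau$ cancel. The argument of $\psi$ is therefore at least $a-o(1)$,
and so is $\|A\hat g\|^2$.

\medskip\noindent\emph{Step 3: Conclusion.}
We may assume that $\|\theta\|$ converges; the limit is at most one. If it is less
than one, then \eqref{l4.1} and (P2) show that $\sup_x\tau(x)$ is bounded. Then
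$\|Ad\|\leq Cx_iN=o(N)$, and $w=c\theta+o(N)$. If the limit is one, then
\eqref{l4.3} gives $w=\|w\|\theta+o(N)$. In either case,
$$
w=\mu\theta+o(N),\qquad\text{where }\mu=c\ \text{ or }\ \mu=\|w\|.
$$
We also have $\eps'Ag=o(N^2)$. In case (i) this holds because $\|Ag\|=O(N)$ and
$N\to\infty$, and in case (ii) it holds by the choice of $I$. Finally,
\eqref{eq:kkt} gives $-\theta'Ag\leq\lambda_n\|g_S\|_1\leq\sqrt{t_n}\|g\|$.
Altogether,
$$
\|Ag\|^2\ =\ \eps'Ag-w'Ag\ \leq\ \mu\sqrt t\,\|g\|+o(N^2).
$$
By Step 2, this yields $\|Ag\|\leq\mu\sqrt{t/a}+o(N)$ and
$\|g\|\leq\mu\sqrt t/a+o(N)$. If $\mu=\|w\|$, then
$\mu^2=1+\|Ag\|^2+o(N^2)\leq1+\mu^2t/a+o(N^2)$, so that
$\mu\leq\sqrt{a/(a-t)}+o(N)$. This proves \eqref{l4.0}.
\end{proof}

\begin{proof}[\bf Proof of Theorem~\ref{t3}]
Suppose first that $\Sigma=I_p$, and construct $\cC$ with $m=\lfloor p/k\rfloor$.
Write $a=a(t)$, and fix $\delta>0$ with $\delta^2<R_*(t)$. Equivalently,
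$a\delta/\sqrt{1+a\delta^2}<\sqrt t$. Choose $\eta\in(0,1)$ smaller than half of
the gap in this inequality, and take $\gamma$ from Lemma~\ref{l2}. Then choose
$\bar a\in(a,1)$ so close to $a$ that
\begin{equation}\label{pt3.1}
t-\psi(\bar a)<2\gamma\qquad\text{and}\qquad
\frac{\bar a\delta}{\sqrt{1+\bar a\delta^2}}+2\eta<\sqrt t .
\end{equation}

We consider the parameters $ps\in B_k$, $s\in\cC$. Let $\cC_-$ and $\cC_+$ consist
of those $s$ for which $J_\delta(ps)$ is at most, and at least, its median over
$\cC$. Both sets are non-random, and each contains at least half of $\cC$. Let
$s_*$ minimize $\|As\|$ over $\cC_+$, and set $\beta_*=ps_*$. This parameter
depends on $X$ but not on $u$. By Lemma~\ref{l1}(a), $\|As_*\|^2\leq\bar a$ with
probability tending to one. The expected number of $s\in\cC$ for which
$\|As\|^2\leq\bar a$ and the exceptional event of Lemma~\ref{l2}, with
$\beta=ps$, occurs is at most $m^ke^{-n\psi(\bar a)/2}e^{-\gamma n}$. This tends
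to zero by \eqref{pt3.1}. With probability tending to one, the conclusions of
Lemma~\ref{l2} therefore hold for $s_*$ and $\beta_*$. As their right-hand sides
increase with $\alpha$, they hold with $\bar a$ in place of $\alpha$.

Let $Y=X\beta_*+u$, and suppose that some $J$-estimate $b$, with any
$\lambda\geq0$, satisfies $\|b-\beta_*\|\leq\delta$. Then $b\neq0$ for large $n$.
Apply \eqref{eq:rival} with $\bar\beta=ps$, $s\in\cC_-$, and divide by $p\sqrt n$.
By Lemma~\ref{l1}(b),
$$
v'As_*\ \geq\ \min_{\|\tilde v\|=1}\max_{s\in\cC_-}\tilde v'As-2\delta\|A\|/p
\ \geq\ \sqrt t-\eta,
$$
where the last inequality holds with probability tending to one. This contradicts
\eqref{l2.2} and \eqref{pt3.1}. So, on an event whose probability tends to one, no
$J$-estimate lies within $\delta$ of $\beta_*$. The conditional probability of
this event given $X$ tends to one in probability. Hence
$\rho(\tilde\beta,\beta_*,X)\geq\delta^2-o_P(1)$, which gives \eqref{t3.1}.

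For \eqref{t3.2}, let $s_*$ be any non-random element of $\cC_+$. Then
$\|As_*\|^2\to1$ in probability, and Lemma~\ref{l2} applies directly, without a
union bound. The same argument, with $a=1$ and with $\bar a$ slightly larger than
one, proves the claim.

Now let $\Sigma$ be as in the theorem. We use the following result of
\cite{bt87}: for each $\eta>0$ and $C<\infty$, there is a $\kappa>0$ such that,
for large $p$, every $p\times p$ matrix with zero diagonal and norm at most $C$
has a principal submatrix of order at least $\kappa p$ and norm at most $\eta$.
Apply this to $\Sigma-I_p$, with $\eta$ tending to zero slowly. We obtain index
sets $Q$ with $\log(|Q|/k)/L\to1$ and $\|\Sigma_{QQ}-I\|\to0$. Construct $\cC$
inside $Q$, and put $\bar s=\Sigma^{1/2}s/\|\Sigma^{1/2}s\|$ for $s\in\cC$.

Replace $X$, $\beta$ and $J$ by $X\Sigma^{-1/2}$, $\Sigma^{1/2}\beta$ and
$J(\Sigma^{-1/2}\,\cdot)$. This gives a standard Gaussian design, Euclidean loss,
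a non-random penalty, and a parameter set that contains each $p\bar s$. By the
polar decomposition, there is a linear isometry $O:\R^Q\to\R^p$ with
$\Sigma^{1/2}s=O\Sigma_{QQ}^{1/2}s$, and hence $\max_s\|\bar s-Os\|\to0$. Since
$|\cC|=e^{O(n)}$, the union bound gives $\max_s\|A(\bar s-Os)\|=o_P(1)$ for the
new matrix $A$. As $AO$ has i.i.d.\ $N(0,1/n)$ entries, Lemma~\ref{l1} remains
true with $\bar s$ in place of $s$. Apart from that lemma, the argument above used
only that $\cC$ is a family of $m^k$ non-random unit vectors. It therefore applies
to the vectors $\bar s$.
\end{proof}

\begin{proof}[\bf Proof of Theorems~\ref{t1} and~\ref{t2}]
For Theorem~\ref{t2}, let $\cS$ contain all $k$-element sets, and let $\omega=t$.
For the upper bound in Theorem~\ref{t1}, take an arbitrary non-random sequence
$\beta\in B_k$, let $\cS$ consist of one set containing its support, and let
$\omega=0$. In both theorems $a=a(\omega)>t$, and the asserted limit is
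$$
\Lambda=\max\Big\{\frac{tc^2}{a^2},\frac{t}{a(a-t)}\Big\}.
$$

\emph{Upper bound.} By Lemma~\ref{l3} and Markov's inequality, there are sets
$\mathcal A_n$ of matrices in general position, with $\P(A\in\mathcal A_n)\to1$,
on which the conditional probability of (P1)--(P3) given $A$ tends to one
uniformly. It suffices to show that $\limsup\E\|h\|^2\leq\Lambda$ for each
non-random sequence of matrices $A\in\mathcal A_n$ and of parameters $\beta$
supported on sets $S\in\cS$. Here $h=\hat\beta(c_n)-\beta$, and the mean is over
$\eps$.

Choose $\eps_0$ such that $(A,\eps_0)$ satisfies (P1)--(P3). Any noise vector can
be written as $\eps_0+\xi$, and Lemma~\ref{l4}(i) holds for every sequence of
vectors $\xi$. Hence there is a constant $C$ such that, for large $n$,
\begin{equation}\label{pt2.1}
\|h\|\ \leq\ C(1+\|\eps\|)\qquad\text{for all }\eps\in\R^n .
\end{equation}
Fix $i$, and let $x=4^{-i}/\sqrt k$. By \eqref{eq:shell}, \eqref{eq:cone} and
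\eqref{pt2.1}, $\E\|Ag(x)\|^2$ is bounded. Also $\nu(x)\leq k(1+16^i\|h\|^2)$, so
that $\E[\nu(x)]/n\to0$. Dividing \eqref{eq:stein} by $n^2$, we see that
$\eps'Ag(x)\to0$ in probability. Consequently,
$$
\sum_{i\geq1}2^{-i}\min\big\{1,|\eps'Ag(4^{-i}/\sqrt k)|\big\}\ \to\ 0
$$
in probability. There are thus sets of noise vectors, of probability tending to
one, on which (P1)--(P3) hold and on which this sum tends to zero uniformly. By
Lemma~\ref{l4}(ii), the supremum of $\|h\|^2$ over these sets is at most
$\Lambda+o(1)$. By \eqref{pt2.1}, the remaining noise vectors contribute $o(1)$ to
$\E\|h\|^2$.

\emph{Lower bound.} Take $J=\|\cdot\|_1$ in the proof of Theorem~\ref{t3}. By
symmetry, $\cC_+=\cC$, so that $\beta_*=ps_*$ can be chosen independently of
$\delta$. It depends on $X$ for Theorem~\ref{t2}, and it is non-random for
Theorem~\ref{t1}. That proof gives
$\rho(\hat\beta(c_n),\beta_*,X)\geq t/[a(a-t)]-o_P(1)$.

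To obtain the other term of $\Lambda$, let $c>0$ and fix $0<\delta<c\sqrt t/a$.
Suppose that $b=\hat\beta(c_n)=\beta_*+h$ with $\|h\|\leq\delta$. For large $n$,
the vector $b$ is then positive on the support of $s_*$, and \eqref{eq:kkt} gives
$(y-Ab)'As_*=c_n\sqrt{t_n}$. The vector $\beta_*+(s_*'h)s_*$ has $\ell_1$-norm
$\sqrt k\,s_*'b\leq\|b\|_1$. By optimality of $b$, it follows that
$\|y-Ab\|\leq\|\eps-(s_*'h)As_*\|$. As in the proof of Theorem~\ref{t3}, for any
$\eta\in(0,1)$ and any $\bar a>a$ sufficiently close to $a$, relations
\eqref{l2.1} and \eqref{l2.2} hold for $s_*$, with $\bar a$ in place of $\alpha$,
with probability tending to one. On this event,
$$
c_n\sqrt{t_n}\ =\ \|y-Ab\|\;v'As_*\ \leq\
\Big(\sqrt{1+\bar a\delta^2}+\eta\Big)
\Big(\frac{\bar a\delta}{\sqrt{1+\bar a\delta^2}}+\eta\Big).
$$
Since $a\delta<c\sqrt t$, this fails for large $n$ if $\eta$ and $\bar a-a$ are
small. Hence $\|h\|>\delta$ with probability tending to one, and
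$\rho(\hat\beta(c_n),\beta_*,X)\geq\delta^2-o_P(1)$. Letting
$\delta\uparrow c\sqrt t/a$ completes the proof.
\end{proof}

\end{appendix}

\end{document}
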